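# Testing from Distances Is Nearly as Hard as Learning: Minimax Optimality of PQMass in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** PQMass compares two distributions using only the distances between their samples. We determine how many samples any test of this kind needs. Suppose that each distribution can be quantized by $N$ points with mean error $\delta$, and that we want to detect a fixed Wasserstein separation. If the $N$ points are known, the answer is $\Theta(N^{2/3})$. We prove that from distances alone it is $N/(\log N)^{\Theta(\log(1/\delta))}$, even when the separation is almost the diameter of the space. PQMass needs $O(N)$ samples and is therefore optimal up to logarithmic factors. For data of intrinsic dimension $d\ge3\sqrt{\log_2 n}$, its detection radius $n^{-1/d}$ is optimal up to a universal constant. For the supremum norm and for the Wasserstein space over $\mathbb R^3$, the nearly linear lower bound holds for all tests, so no feature extractor can avoid it. For the $L^1$ and $L^2$ metrics, the exponent returns to $2/3$ as $\delta\to0$.

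## 1 Introduction

A generative model is usually judged by comparing its samples with real ones. In many scientific applications there is no trusted feature extractor, and the only available structure is a distance between data points. PQMass (Lemos et al., 2025) was designed for this situation. It takes some samples as reference points, counts the others in the resulting Voronoi cells, and applies Pearson's statistic to the counts. Nearest-neighbour tests (Schilling, 1986), the energy distance (Székely & Rizzo, 2004), MMD with a radial kernel (Gretton et al., 2012) and distance profiles (Dubey et al., 2024) also see only the matrix of distances.

Lemos et al. prove consistency for smooth densities on $\mathbb R^d$ and leave the rate open. Since their method is meant for any metric, the natural question is how many samples it needs in that generality, and whether another test could manage with far fewer.

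Earlier results on this question fall into two groups. **Tests with a known partition** need far fewer samples than estimation does. Equality of two distributions on $N$ points can be tested with $\Theta(N^{2/3})$ samples (Batu et al., 2013; Chan et al., 2014). This extends to Wasserstein testing on a cube (Do Ba et al., 2011) and on a known compact metric space (Lee et al., 2026). **Tests that learn the partition** lose this advantage. For data forming $N$ small clusters in $\ell_1$, Do Ba et al. (2011, Theorems 18 and 19 of the arXiv version) use $\tilde O(N^{2/3})$ samples if the centres are given and $\tilde O(N)$ if they are not. Both arguments apply to any metric.

To our knowledge, no lower bound beyond $N^{2/3}$ was known for unknown centres. The nearly linear lower bounds for *estimating* the Wasserstein distance (Niles-Weed & Rigollet, 2022) do not apply to the exact null $p=q$. Nor does the classical example of Davies (1971) suffice. It gives two measures that agree on all balls, but intersections of two balls already separate them (van Delft, 2026).

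In this work, we close the gap between $N^{2/3}$ and $N$:

1. Among distance-based tests, the minimax sample size is $N/(\log N)^{\Theta(\log(1/\delta))}$. One tessellation of PQMass achieves $O(N)$ without knowing $N$ or $\delta$ (Theorem 2.6).
2. For intrinsic dimension $d\ge3\sqrt{\log_2n}$, the minimax detection radius is $n^{-1/d}$ up to universal constants, and PQMass attains it (Theorem 2.7).
3. In spaces such as $C[0,1]$, these lower bounds hold for every test, including tests that use coordinates or learned features (Theorem 3.1).
4. For metrics that embed uniformly into Hilbert space, the exponent tends to $2/3$ as $\delta\to0$ (Proposition 3.2). For Banach spaces with an unconditional basis, $2/3$ and $1$ are the only limiting exponents (Corollary 3.3).

The lower bound borrows the layered metric of Davies. Its layers are built by polynomial extrapolation, in the spirit of approximate inclusion–exclusion (Linial & Nisan, 1990), with the quadratically spaced nodes of Špalek (2008).

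## 2 Theory and methods

We observe independent samples $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_n\sim q$ in a complete separable metric space $(X,D)$. The union of the two supports is always assumed to have diameter at most $1$. We measure separation by the Wasserstein distance $W_1(p,q)$, and complexity by the quantization error
$$e_N(p)=\inf_{|A|\le N}\int D(x,A)\,dp(x).$$

A test, possibly randomized, is **distance-based** if it depends only on the matrix of distances among $(x_1,\dots,x_n,y_1,\dots,y_n)$. It is **valid** if it rejects with probability at most $1/20$ whenever $p=q$. It **detects** $(p,q)$ if it rejects with probability at least $9/10$.

Let $n^*(N,\delta,\varepsilon)$ be the least $n$ for which a valid distance-based test detects every pair, in every space, that satisfies
$$e_N(p)\le\delta,\qquad e_N(q)\le\delta,\qquad W_1(p,q)\ge\varepsilon.\tag{1}$$

### 2.1 Comparing counts on a fixed partition

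Fix a finite partition whose cells have masses $p_j$ and $q_j$. Draw $m$ points from each distribution, with cell counts $X_j$ and $Y_j$, and put $T_j=X_j+Y_j$. Pearson's statistic is
$$\chi^2=\sum_{j:\,T_j>0}\frac{(X_j-Y_j)^2}{T_j}.$$
The **Pearson test** rejects if the permutation p-value of $\chi^2$ is at most $1/40$. Its level is at most $1/40$ for every partition. The following power bound is a version of the analysis of Chan et al. (2014).

**Lemma 2.1.** *The Pearson test rejects with probability at least $19/20$ if some set $H$ of cells satisfies*
$$\Delta_H:=\sum_{j\in H}|p_j-q_j|\ \ge\ 30\,(|H|+m)^{1/2}m^{-3/4}.$$

*Proof.* Let $Z$ be $\chi^2$ minus the number of occupied cells. It has the same permutation p-value as $\chi^2$.

First give the $2m$ points independent fair signs as labels. The occupied cells then contribute independent centred terms of variance at most $2$, so $\mathbb E|Z|\le2\sqrt m$. Flipping randomly chosen majority signs produces a uniform balanced labelling. On average this takes at most $\sqrt{2m}/2$ flips, and each changes $Z$ by at most $4$. Hence $\mathbb E|Z|\le5\sqrt m$ under permutations, and the test rejects whenever the observed $Z$ is at least $200\sqrt m$.

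Next let $Z'$ be the statistic computed with independent $\mathrm{Poisson}(m)$ sample sizes. Adding a point changes it by at most $3$. The natural coupling therefore gives $\mathbb E|Z-Z'|\le6\sqrt m$, and the Poisson Poincaré inequality (Last & Penrose, 2017) gives $\operatorname{Var}Z'\le 3^2\cdot2m$. Thus $\mathbb E|Z-\mathbb EZ'|\le11\sqrt m$.

Put $\lambda_j=m(p_j+q_j)$. Conditioning on the cell totals gives
$$\mathbb EZ'=\sum_{j:\,\lambda_j>0}\Big(\frac{p_j-q_j}{p_j+q_j}\Big)^2(\lambda_j-1+e^{-\lambda_j}).$$
By the inequality $\lambda-1+e^{-\lambda}\ge\lambda^2/(2+\lambda)$ and Cauchy–Schwarz,
$$\mathbb EZ'\ge\sum_{j\in H}\frac{m^2(p_j-q_j)^2}{2+\lambda_j}\ge\frac{m^2\Delta_H^2}{2|H|+2m}\ge450\sqrt m.$$
By Markov's inequality, $Z\ge230\sqrt m$ with probability at least $19/20$. ∎

### 2.2 Drawing the partition from the data

**Algorithm.** We use PQMass with a single tessellation and permutation calibration:

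1. Remove $k=\lfloor n/3\rfloor$ points from each sample, and use these $2k$ points as references.
2. Assign the remaining $m=n-k$ points of each sample to their nearest reference, breaking ties by index.
3. Apply the Pearson test.

**Proposition 2.2.** *This test is valid. There is a universal $C$ such that it detects $(p,q)$ whenever, for some $N$,*
$$W_1(p,q)\ge C\big(e_N(p)+e_N(q)+N/n+n^{-1/4}\big).$$

*Proof.* Let $\mathcal Z$ be the reference set. Fix a set $A$ of at most $N$ points, and let $s_j$ be the $p$-masses of its Voronoi cells. For a fresh $x\sim p$, the probability that none of the $k$ references from $p$ falls in its cell is $\sum_js_j(1-s_j)^k\le N/k$. Otherwise, the first such reference has law $p$ conditioned on that cell. The triangle inequality through the centre of the cell gives
$$\mathbb E\,D(x,\mathcal Z)\le2\int D(\cdot,A)\,dp+N/k.$$
The same holds for $q$. So, with probability at least $19/20$,
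$$e:=\int D(\cdot,\mathcal Z)\,d(p+q)\le40\big(e_N(p)+e_N(q)+N/k\big).$$
Moving all mass to the nearest reference shows that $W_1(p,q)\le e+\Delta_H/2$, where $H$ consists of all $2k\le m$ cells. Lemma 2.1 finishes the proof. ∎

This test spends a constant fraction of the data on learning a partition. We now show that the expense is essentially unavoidable.

### 2.3 Constructing distributions that distances cannot separate

Fix integers $L\ge2$ and $n\ge2^{L+1}$, and set
$$b=14L2^L,\quad J=\lceil\log_2n\rceil,\quad K=\lceil J\log_2(16L+16)\rceil,\quad t=bK^2,\quad M=Jt^2.\tag{2}$$
The implied constants in this subsection are universal.

**Words.** Let $\Omega$ be the set of nonempty words of length at most $t$ over an alphabet of $M$ letters. Two words *meet* if they have a letter in common. We need a signed measure that is almost uniform on single letters, but that looks to any $J$ words like a word meeting nothing.

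**Lemma 2.3.** *There is a signed measure $\nu$ on $\Omega$ with*
$$\nu(\Omega)=1,\qquad|\nu|\{\text{length}>1\}\le7/b,\qquad\|\nu\|\le1+14/b,$$
*such that, for all $1\le j\le J$ and all $a_1,\dots,a_j\in\Omega$,*
$$\big|\nu\{a:\ a\text{ meets each of }a_1,\dots,a_j\}\big|\le2^{J+2-K}.\tag{3}$$

*Proof.* Take the nodes $t_0=1$ and $t_i=bi^2$ for $1\le i\le K$. Let $w_i$ be the Lagrange weights, so that $\sum_iw_iP(t_i)=P(0)$ for every polynomial $P$ of degree at most $K$. Then $\sum_iw_i=1$, and for $i\ge1$,
$$|w_i|=\frac1{bi^2-1}\prod_{\substack{1\le l\le K\\ l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac1{bi^2-1}\cdot\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le\frac4{bi^2}.$$
Spread the mass $w_i$ uniformly over the words of length $t_i$. This gives the first three properties.

The words avoiding a given set of $sM$ letters have measure $\sum_iw_i(1-s)^{t_i}$. Expand this in powers of $s$. The terms of orders $1,\dots,K$ vanish, because $\binom xl$ is a polynomial in $x$ of degree $l$ that vanishes at $0$. For $s\le1/t$, it follows that
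$$\Big|\sum_iw_i(1-s)^{t_i}-1\Big|\le\|\nu\|\sum_{l>K}\frac{(ts)^l}{l!}\le2^{2-K}.$$
Any $J$ words contain at most $Jt=M/t$ letters. By inclusion–exclusion, the measure in (3) is therefore a signed sum of $2^j$ terms, each within $2^{2-K}$ of $1$. The signs sum to zero, which proves (3). ∎

**Layers.** A *code* is a tuple $u=(g,a_1,\dots,a_L)$ with $g\in\{1,\dots,2n\}$ and $a_i\in\Omega$. We call $g$ its *group*. The *depth* $\ell(u,u')$ is the largest $\ell\in\{1,\dots,L\}$ such that
$$g=g',\qquad a_i=a_i'\ \text{ for all }i<\ell,\qquad a_\ell\text{ meets }a'_\ell,\tag{4}$$
and is $0$ if there is no such $\ell$. Equal words meet, so (4) is equivalent to $\ell(u,u')\ge\ell$.

Write $\mu=\nu^{\otimes L}=\mu_+-\mu_-$ for the Jordan decomposition, and let $\Lambda=\|\nu\|^L\le\exp(2^{-L})$. Define two probability measures on codes by
$$\big(P(g,\cdot),\,Q(g,\cdot)\big)=\frac1{n\Lambda}\begin{cases}(\mu_+,\mu_-),&g\le n,\\(\mu_-,\mu_+),&g>n.\end{cases}$$
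Each group has mass at most $1/n$ under either measure, and $P-Q=\pm\mu/(n\Lambda)$ on each group. The two measures live mostly on different groups:
$$P\{g\le n\}-Q\{g\le n\}=1/\Lambda\ge1-2^{-L}.\tag{5}$$

**Lemma 2.4.** *The laws of the depth matrix of $2n$ codes under $P^{\otimes2n}$ and under $P^{\otimes n}\otimes Q^{\otimes n}$ are at total variation distance $O(1/n)$.*

*Proof.* Change the laws of the last $n$ codes from $P$ to $Q$, one at a time. It suffices to show that each change costs $O(n^{-2})$.

Let $u$ be the code whose law is changed, and condition on the other codes $z_i$. The probability that some group contains more than $J$ of them is at most $2n\,2^{J+1}/(J+1)!=O(n^{-2})$. Assume that this does not happen. We compare the two laws of the vector $(\ell(u,z_i))_i$.

A nonzero value $v$ of this vector is supported on the set $I$ of indices $i$ for which $z_i$ lies in some one group $g$. There are at most $(L+1)^J$ such values for each group. The indicator that the vector equals $v$ is
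$$\prod_{i\in I}\Big(\mathbf 1[\ell(u,z_i)\ge v_i]-\mathbf 1[\ell(u,z_i)\ge v_i+1]\Big).$$
This is a signed sum of at most $2^J$ indicators of events $\{\ell(u,z_i)\ge v_i'\text{ for all }i\in I\}$, each with $\ell:=\max_iv'_i\ge1$.

By (4), such an event is empty or is a product $\{g\}\times E_1\times\dots\times E_L$. Only the indices with $v'_i=\ell$ constrain the $\ell$-th word, and they require only that it meet certain words. So $E_\ell$ is a set of the form in (3), and the probabilities of the event under $P$ and $Q$ differ by at most
$$\frac{\|\nu\|^{L-1}\,2^{J+2-K}}{n\Lambda}\le\frac{2^{J+2-K}}n.$$
The total variation distance is at most the sum of the discrepancies over all $v\ne0$. By (2), this sum is at most
$$2n\,(L+1)^J\,2^J\cdot\frac{2^{J+2-K}}n=8(4L+4)^J2^{-K}\le\frac8{n^2}.\qquad∎$$

**The metric space.** Fix $\rho\in(0,1]$. Draw $n^3$ independent codes from $P$ and $n^3$ from $Q$. Let $S$ be the set of these draws, where different draws count as different points, and put
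$$D(x,y)=\rho\,2^{-\ell(x,y)}\qquad(x\ne y).$$
To check the triangle inequality, suppose that $\ell(x,y)\ge\ell(y,z)=\ell$. If the inequality is strict, then $x$ and $y$ share their group and their first $\ell$ words, so $\ell(x,z)\ge\ell$. If it is an equality, then $\ell(x,z)\ge\ell-1$, so $D(x,z)\le2\rho2^{-\ell}=D(x,y)+D(y,z)$.

Let $p$ and $q$ be uniform on the draws from $P$ and from $Q$, respectively.

**Proposition 2.5.** *With probability $1-O(1/n)$ over $S$,*
$$W_1(p,q)\ge\rho(1-2^{1-L}),\qquad e_{2nM^\ell}(p),\ e_{2nM^\ell}(q)\le\rho\,2^{1-\ell}\quad(0\le\ell\le L).\tag{6}$$
*For any distance-based test, the rejection probabilities under $(p,p)$ and $(p,q)$, averaged over $S$, differ by $O(1/n)$. In particular, a valid test has power at most $1/20+O(1/n)$ against some pair satisfying (6).*

*Proof.* Call a code *long* if one of its words has more than one letter. Under both $P$ and $Q$, the words are independent with law $|\nu|/\|\nu\|$. A code is therefore long with probability at most $7L/b=2^{-L-1}$. By Chebyshev's inequality, with probability $1-O(1/n)$, the empirical frequencies of long codes and of $\{g\le n\}$ are all within $1/n\le2^{-L-1}$ of their means.

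The function $\rho\mathbf 1[g\le n]$ is $1$-Lipschitz, so (5) gives the bound on $W_1$. Now classify the codes that are not long by their group and their first $\ell$ words. There are at most $2nM^\ell$ classes, each of diameter at most $\rho2^{-\ell}$. The long codes have mass at most $2^{-L}$. This gives the quantization bounds.

Under either hypothesis, the $2n$ observations are distinct points of $S$ with probability $1-O(1/n)$. On this event, after averaging over $S$, their codes are independent with the laws in Lemma 2.4. The distance matrix is a function of the depth matrix, so the remaining claims follow. ∎

### 2.4 Optimality guarantees: How much better than PQMass can a test be?

Our main result shows that the largest possible gain is a power of $\log N$, and identifies the order of that power.

**Theorem 2.6.** *Fix $\varepsilon\in(0,1)$. For all $0<\delta\le\delta_0(\varepsilon)$ and $N\ge N_0(\varepsilon,\delta)$,*
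$$\frac N{(\log N)^{9\log(1/\delta)}}\ \le\ n^*(N,\delta,\varepsilon)\ \le\ \frac N{(\log N)^{\frac13\log(1/\delta)}}.$$
*With fewer samples than the lower bound, every valid distance-based test has power at most $1/20+o(1)$ against some pair that satisfies (1) and has $W_1(p,q)\ge1-\delta$. PQMass detects every pair in (1) with $O(N/\varepsilon+\varepsilon^{-4})$ samples.*

*Proof.* The claim about PQMass follows from Proposition 2.2.

**Lower bound.** Take $\rho=1$, $L=\lceil\log_2(2/\delta)\rceil$ and $n=\lfloor N/(\log N)^{6L}\rfloor$. By (2), $M=O_\delta((\log n)^5)$, so $2nM^L\le N$ for large $N$. Then (6) gives $e_N(p),e_N(q)\le\delta$ and $W_1(p,q)\ge1-\delta$. Proposition 2.5 applies to this $n$, and also to smaller sample sizes because a test may ignore data. Finally, $6L\le9\log(1/\delta)$ for small $\delta$.

**A test for the upper bound.** We take too few references to cover the data, and handle the uncovered region with intersections of random balls. Balls are closed. Put
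$$\beta=\frac\varepsilon{20},\qquad L=\Big\lfloor\log_3\frac{\beta^2}{8\delta}\Big\rfloor,\qquad\rho_j=\frac\beta2\,3^{j-L-1}\quad(1\le j\le L+1),$$
$$m=\Big\lceil\frac N{(\log N)^{L/2}}\Big\rceil,\qquad v=\frac{(\log N)^2}m,\qquad k=\lceil(\log N)^{3/4}\rceil.$$
We take $\delta$ small enough that $L\ge12$. Note that $\rho_L=\beta/6$ and $\rho_1\ge4\delta/\beta$.

Let $r=(p+q)/2$ and $\eta=(p-q)/2$, so that $|\eta|\le r$. A *signed point* $(x,\sigma)$ consists of a fair sign $\sigma$ and a point drawn from $p$ if $\sigma=1$ and from $q$ otherwise. A *random ball* is $B(z,\rho_j)$, with $z\sim r$ and $j$ uniform in $\{1,\dots,L\}$. The test has two steps, which use independent data.

1. Draw $m$ references from $r$, with Voronoi cells $V_j$. Let $R$ be the set of points farther than $\beta$ from all references. Run the Pearson test, with $m$ points per sample, on the partition formed by $R$ and the sets $V_j\setminus R$.
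2. Draw two lists of $m$ signed points and $k$ lists of $m$ random balls. For $1\le i\le k$, let $U_i$ be the average of
$$\sigma\sigma'\,\mathbf 1[x,x'\in R\cap B_1\cap\dots\cap B_i]\tag{7}$$
over all choices of one entry from each list of points and from each of the first $i$ lists of balls.

Reject if the Pearson test rejects or if $U_i>v^{i+1}m^{-1/4}$ for some $i$. This test is distance-based. It uses at most $(k+4)m\le N/(\log N)^{L/2-1}$ points from each distribution, and $L/2-1\ge\frac13\log(1/\delta)$ for small $\delta$.

**Validity.** Let $R'=\{x\in R:\ r(B(x,\beta))\le v\}$. Then $\mathbb E\,r(R\setminus R')\le e^{-mv}=e^{-(\log N)^2}$. With probability $1-o(1)$, we have $r(R\setminus R')\le\beta$ and no signed point falls in $R\setminus R'$. We may therefore replace $R$ by $R'$ in (7). Given the references, the mean of $U_i$ is then
$$\theta_i=\mathbb E\,\eta(R'\cap B_1\cap\dots\cap B_i)^2.$$

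If (7) is nonzero, then its two points and its $i$ centres all lie within $2\rho_L$ of a point of $R'$. Fix any one of these locations, $y$. For (7) to be nonzero, $y$ must be within $2\rho_L$ of some $x_0\in R'$, and all other locations must lie in $B(y,4\rho_L)\subseteq B(x_0,\beta)$. This ball has mass at most $v$.

Consequently, two terms of $U_i$ that share exactly $s\ge1$ arguments have covariance at most $v^{i+1}v^{i+2-s}$. The fraction of pairs of terms that share a given set of $s$ arguments is at most $m^{-s}$. Since $mv\ge1$,
$$\operatorname{Var}U_i\le2^{i+2}v^{2i+2}/m.$$
By Chebyshev's inequality, except with probability $2^{k+3}m^{-1/2}=o(1)$,
$$|U_i-\theta_i|\le v^{i+1}m^{-1/4}\qquad\text{for all }i\le k.\tag{8}$$
If $p=q$, every $\theta_i$ vanishes, so the level is at most $1/40+o(1)$.

**Power.** Assume (1). By Kantorovich duality, there is a $1$-Lipschitz function $g$ with $0\le g\le1$ and $\int g\,d\eta\ge10\beta$. If $\sum_j|\eta(V_j\setminus R)|\ge\beta$, then Step 1 rejects with probability at least $19/20$, by Lemma 2.1. Otherwise $\int_{R^c}g\,d\eta\le2\beta$, and hence
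$$\int_{R'}g\,d\eta\ge7\beta.\tag{9}$$
We show that in this case some $\theta_i$ is large.

Call $x$ *typical* if $r(B(x,\rho_1))\ge\beta/N$. There is a set of at most $2N$ points whose mean distance from $x\sim r$ is at most $2\delta$. By Markov's inequality, all but $\beta$ of the mass of $r$ lies in $2N$ sets of diameter at most $\rho_1$. Those of mass below $\beta/N$ carry at most $2\beta$ in total. So the atypical points have mass at most $3\beta$.

Give the ball $B=B(z,\rho_j)$ the weight $w(B)=1/\max\{r(B(z,2\rho_j)),\,\beta/N\}$, and define
$$\lambda(x)=\mathbb E[w(B)\mathbf 1_B(x)],\qquad G(x)=\mathbb E[w(B)g(z)\mathbf 1_B(x)].$$
If $x\in B$, then $B(x,\rho_j)\subseteq B(z,2\rho_j)\subseteq B(x,\rho_{j+1})$. The first inclusion gives $\lambda\le1$ everywhere. For typical $x\in R'$, the second inclusion and the AM–GM inequality give
$$\lambda(x)\ge\frac1L\sum_{j=1}^L\frac{r(B(x,\rho_j))}{r(B(x,\rho_{j+1}))}\ge\Big(\frac\beta{Nv}\Big)^{1/L}\ge\beta(\log N)^{-2/3}.$$
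Thus $(1-\lambda(x))^k\le\beta$ at these points when $N$ is large.

Now set
$$F=G\sum_{s=0}^{k-1}(1-\lambda)^s=\sum_{i=1}^k(-1)^{i-1}\binom ki\,G\lambda^{i-1}.$$
Since $|G-g\lambda|\le\beta\lambda$, we have $|F-g|\le\beta+(1-\lambda)^k$. Hence $\int_{R'}|F-g|\,dr\le5\beta$. By (9) and the bound $w\le N/\beta$,
$$2\beta\le\int_{R'}F\,d\eta\le\sum_{i=1}^k\binom ki\Big(\frac N\beta\Big)^i\,\mathbb E\big|\eta(R'\cap B_1\cap\dots\cap B_i)\big|.$$
For some $i$, the last expectation is at least $2\beta\,2^{-k}(\beta/N)^i$. The intersection is nonempty with probability at most $v^{i-1}$, by the argument used for the variance. Cauchy–Schwarz then yields
$$\theta_i\ge4\beta^24^{-k}\Big(\frac\beta{Nv}\Big)^{2i}v^{i+1}\ge N^{-o(1)}v^{i+1},$$
because $k\log\log N=o(\log N)$. This exceeds $2v^{i+1}m^{-1/4}$ for large $N$, so Step 2 rejects on the event (8). The power is at least $19/20-o(1)$. ∎

The logarithmic gap disappears when we ask for the smallest detectable separation in high dimension. Say that $p$ has **intrinsic dimension at most $d$** if $e_N(p)\le N^{-1/d}$ for every $N\ge1$.

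**Theorem 2.7.** *There are universal constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $d\ge3\sqrt{\log_2n}$, and consider pairs of distributions of intrinsic dimension at most $d$. PQMass detects every such pair with $W_1(p,q)\ge Cn^{-1/d}$. Every valid distance-based test has power at most $1/20+C/n$ against some such pair with $W_1(p,q)\ge n^{-1/d}/16$.*

*Proof.* For the first claim, apply Proposition 2.2 with $N=\lceil n^{1-1/d}\rceil$, noting that $n^{1/d^2}\le2$ and $d\ge4$.

For the second, apply Proposition 2.5 with
$$L=\lceil2(\log_2n)/d\rceil+1,\qquad\rho=(2n)^{-1/d}/4.$$
We have $L=O(\sqrt{\log n})$ and $2L\le4d/9+4$. Hence $M\le4^L(\log n)^{O(1)}\le2^d$ for large $n$. By (6), $W_1(p,q)\ge\rho/2>n^{-1/d}/16$.

It remains to check the dimension. If $N\ge n^3$, both quantization errors are zero. Otherwise, let $\ell\ge0$ be the least integer with $N<2n2^{d(\ell+1)}$. Then $\ell\le L$, and either $\ell=0$ or $N\ge2nM^\ell$. In both cases the quantization errors are at most
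$$\rho2^{1-\ell}=\big(2n2^{d(\ell+1)}\big)^{-1/d}\le N^{-1/d}.\qquad∎$$

For comparison, suppose that near-optimal quantizers were given. Lemma 2.1 with $N\approx n^{3d/(2d+4)}$ would then detect separations of the smaller order $n^{-3/(2d+4)}$.

The nearly linear lower bound also holds in the stricter model of Do Ba et al. (2011), where every point must lie in a cluster.

**Proposition 2.8.** *Fix $\delta\in(0,1/2]$, and consider spaces that are unions of $N$ sets of diameter at most $\delta$. For large $N$, a valid distance-based test needs at least $N/(\log N)^{6\lceil1/\delta\rceil}$ samples to detect all pairs with $W_1(p,q)\ge1/2$.*

*Proof.* Take $L=\lceil1/\delta\rceil$. In (4), replace $a_i=a_i'$ by the condition that these words have the same first letter. Such words meet, and the events in Lemma 2.4 are still products, so that lemma is unchanged.

For $x\ne y$, put $D(x,y)=1-\ell(x,y)/(L+1)$. We have $\ell(x,z)\ge\min\{\ell(x,y),\ell(y,z)\}-1$, and all nonzero distances are at least $1/(L+1)$. So $D$ is a metric. The group and the first letters of the $L$ words divide $S$ into at most $2nM^L$ sets of diameter at most $1/(L+1)$. The bounds on $W_1$ and on the power follow as in Proposition 2.5, and we choose $n$ as in the lower bound of Theorem 2.6. ∎

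## 3 Using coordinates and features

A test designed for one known space $U$ can use much more than distances. It can read coordinates, apply a pretrained network, or train a classifier. Whether this helps depends on the geometry of $U$.

### 3.1 Spaces where no feature extractor helps

Let $\theta\in(0,1]$. Call $U$ **$\theta$-universal** if, for every $\gamma>0$, every finite metric space of diameter at most $1$ has a map $f$ into $U$ with
$$(1-\gamma)D(x,y)^\theta\le D_U(f(x),f(y))\le D(x,y)^\theta.$$
The spaces $C[0,1]$ and $c_0$ are $1$-universal, by the Fréchet embedding. The $2$-Wasserstein space over $\mathbb R^3$ is $1/2$-universal (Andoni et al., 2018, Theorem 1).

**Theorem 3.1.** *If $U$ is $\theta$-universal, the lower bound of Theorem 2.6 holds for all valid tests on $U$, with $9$ replaced by $9/\theta$. If $\theta=1$, so does the lower bound of Theorem 2.7.*

We use a Ramsey reduction, as Diakonikolas et al. (2015) do on the line. The input is the following theorem of Nešetřil (2007). Given finite linearly ordered metric spaces $\mathcal A,\mathcal B$ and a number of colours, there is a finite ordered metric space $\mathcal C$ such that every colouring of the copies of $\mathcal A$ in $\mathcal C$ is constant within some copy of $\mathcal B$. Copies preserve both distances and order.

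*Proof.* The random space $S$ of §2.3 has finitely many outcomes. Let $\mathcal B$ contain one copy of each outcome with each linear order. Place these parts at mutual distance $1$, and extend their orders to $\mathcal B$.

Apply Nešetřil's theorem successively to the ordered isometry types of the $2n$-point subsets of $\mathcal B$, with $(n+1)^{(2n)!}$ colours. We obtain a space $\mathcal C$ such that, for every colouring of its $2n$-point subsets, there is a copy of $\mathcal B$ in which the colour depends only on the type. Truncate the metric of $\mathcal C$ at $1$, which preserves these copies. Let $f:\mathcal C\to U$ be given by universality.

Let $\psi:U^{2n}\to[0,1]$ be the rejection probability of a test. Colour the set $\{c_1<\dots<c_{2n}\}$ by the list
$$\Big(\big\lfloor n\,\psi\big(f(c_{\pi(1)}),\dots,f(c_{\pi(2n)})\big)\big\rfloor\Big)_\pi,$$
where $\pi$ runs over all permutations. In the resulting copy of $\mathcal B$, the value of $\psi\circ f$ at distinct points is within $1/n$ of a function of their distance matrix and their relative order.

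Choose $S$ at random, give it an independent uniform order, and use the corresponding part of this copy. The relative order of $2n$ distinct observations is then uniform and independent of their distances. Under both hypotheses, the average rejection probability is therefore within $O(1/n)$ of that of a single distance-based test. By Proposition 2.5, a valid $\psi$ has power at most $1/20+O(1/n)$ against the image of some pair satisfying (6).

Finally, $W_1(f_*p,f_*q)\ge(1-\gamma)W_1(p,q)$. By Jensen's inequality, $e_N(f_*p)\le e_N(p)^\theta$, and likewise for $q$. Take $\gamma$ small and use the earlier choices of parameters, with $\delta^{1/\theta}$ in place of $\delta$. ∎

### 3.2 Spaces where sublinear testing is possible

Suppose now that a map $f$ from the supports into a Hilbert space satisfies
$$\omega_-(D(x,y))\le\|f(x)-f(y)\|\le\omega_+(D(x,y)).\tag{10}$$
Here $\omega_\pm$ are fixed nondecreasing functions, with $\omega_->0$ on $(0,1]$ and $\omega_+(s)\to0$ as $s\to0$. In this case a useful partition can be drawn without looking at the data. We use a binary version of the hash functions of Datar et al. (2004).

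**Proposition 3.2.** *For all $\varepsilon,a\in(0,1)$, there is $\delta_0>0$ such that, for $\delta\le\delta_0$, a valid test detects every pair satisfying (1) and (10) with $O(N^{2/3+a})$ samples. The constants depend only on $\varepsilon$, $a$ and $\omega_\pm$. The test uses only the Hilbert distances between the images of the samples.*

*Proof.* Let $\xi$ be a measurable centred Gaussian process with $\mathbb E(\xi(x)-\xi(y))^2=\|f(x)-f(y)\|^2$, and let $u$ be independent and uniform on $[0,2]$. The bit $\lfloor\xi(x)+u\rfloor\bmod2$ differs at two points at Hilbert distance $s$ with probability
$$\kappa(s)=\mathbb E\operatorname{dist}(s\zeta,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2s^2/2}}{j^2},\qquad\zeta\sim\mathcal N(0,1).$$
Thus $\kappa$ is strictly increasing and $0\le\kappa(s)\le s$.

Put $\kappa_0=\kappa(\omega_-(\varepsilon/2))$, and let $h(x)$ consist of $k=\lceil8\kappa_0^{-1}\log(80N^2)\rceil$ independent such bits. Apply the Pearson test to the level sets of $h$. Since $u$ is uniform modulo $2$, the joint law of the hashed samples depends only on their Hilbert distances.

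For the analysis, choose at most $2N$ centres in the supports such that the nearest-centre map $c$ satisfies $\int D(x,c(x))\,d(p+q)\le5\delta$. By Chernoff's bound, with probability at least $39/40$, any two centres more than $\varepsilon/2$ apart have hashes that differ in more than $\kappa_0k/2$ bits.

Fix $\tau\in(0,\kappa_0/4]$ so small that a Hamming ball of radius $\tau k$ has $O(N^a)$ elements. Let $H$ be the union of these balls around the hashes of the centres, so that $|H|=O(N^{1+a})$. Call $x$ *good* if $D(x,c(x))\le\sqrt\delta$ and $h(x)$ is within $\tau k$ of $h(c(x))$. By Markov's inequality, the expected $(p+q)$-mass of the other points is at most
$$5\sqrt\delta+2\omega_+(\sqrt\delta)/\tau.$$
For small $\delta$, this mass is at most $\varepsilon/8$ with probability at least $39/40$.

On these two events, good points with equal hashes are within $\varepsilon/2+2\sqrt\delta\le5\varepsilon/8$ of each other. Match as much good mass as possible within each cell. The unmatched mass is at most $\varepsilon/8+\Delta_H$, so $W_1(p,q)\le3\varepsilon/4+\Delta_H$. Hence $\Delta_H\ge\varepsilon/4$, and Lemma 2.1 applies with $m=O(N^{2(1+a)/3})$. ∎

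For the $L^2$ metric, this test is distance-based. The same is true for $L^1$, since the square root of that metric is Hilbertian. For sufficiently small clusters, this improves the $\tilde O(N)$ bound of Do Ba et al. (2011) by a polynomial factor.

Let $n_U^*$ be defined like $n^*$, but over all tests on $U$ and all pairs in $U$.

**Corollary 3.3.** *Let $U$ be an infinite-dimensional Banach space with an unconditional basis. For every sufficiently small $\varepsilon>0$,*
$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\frac{\log n^*_U(N,\delta,\varepsilon)}{\log N}=\begin{cases}1&\text{if $U$ contains the spaces $\ell_\infty^k$ uniformly,}\\2/3&\text{otherwise.}\end{cases}$$

*Proof.* In the first case, $U$ contains every $\ell_\infty^k$ almost isometrically (Maurey & Pisier, 1976), and so is $1$-universal. Theorem 3.1 and Proposition 2.2 give the exponent $1$.

In the second case, the unit sphere of $U$ is uniformly homeomorphic to that of $\ell_1$ (Odell & Schlumprecht, 1994), and hence to that of $\ell_2$ by the Mazur map. Extending radially gives (10) on the unit ball. Subtracting one extra sample point moves both supports into that ball, so Proposition 3.2 applies. Conversely, Riesz's lemma provides $N$ points of $U$ with mutual distances in $[1/3,1]$. Testing distributions on these points at a small constant separation requires $\Omega(N^{2/3})$ samples (Chan et al., 2014). ∎

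## 4 Limitations

The optimality of PQMass is a worst-case statement over metrics. We do not claim it for Euclidean data, where Proposition 3.2 gives a better guarantee than Proposition 2.2.

Second, our guarantee uses permutation calibration and a number of references proportional to $n$. It does not cover the common choice of about a hundred references. The lower bounds apply to any number of references and any number of retessellations.

Third, the logarithmic factors in the lower bounds are large, and the Ramsey argument gives no useful bound on the ambient dimension. The results describe growth rates and do not give practical sample sizes.

Finally, Theorem 2.7 requires the dimension to grow at least like $\sqrt{\log n}$. We do not determine the distance-based minimax rate for fixed $d$ as $n\to\infty$.

## 5 Conclusion

On a known partition, testing equality of two distributions is polynomially cheaper than learning them. When only distances are available, we have shown that this saving shrinks to a factor $(\log N)^{\Theta(\log(1/\delta))}$. Counting samples in Voronoi cells drawn from the data is therefore close to the best possible method for general metrics, and its detection radius in high intrinsic dimension is optimal up to a constant. A polynomial improvement has to use special geometry, which $L^1$ and $L^2$ provide and the supremum norm does not.
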